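Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Fenchel Duality for Nearly Convex Functions with Thin Domains

**Abstract.** Fenchel's duality theorem is known to hold for nearly convex functions whose epigraphs have nonempty relative interior. We drop this hypothesis for the nearly convex function, keep it for the nearly concave one, and ask for strong duality in all qualified problems with at most $m$ implicit linear equations, $1\le m<n$. A domain that affinely spans $\mathbb R^n$ then cannot have $\sigma$-finite $m$-dimensional Hausdorff measure. If the epigraph is a Suslin set with empty interior and the domain has topological dimension $t$, then $m+t<n$ and the bound holds with $m+t$ in place of $m$. Examples with $\sigma$-compact epigraphs show that these bounds are sharp on the scale of Hausdorff gauges, for all such $m,t$ and every near convexity constant.

**Key Words.** Fenchel duality, nearly convex functions, Hausdorff measure, topological dimension.

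## 1 Introduction and Preliminaries

Fenchel's duality theorem (cf. Ref. 1) was extended to nearly convex functions by Boţ, Grad and Wanka (Ref. 2). For $\alpha\in(0,1)$, a set $S$ is *$\alpha$-convex* if $\alpha S+(1-\alpha)S\subseteq S$, and it is *nearly convex* if this holds for some $\alpha$. A function has either property when its epigraph does, and $g$ is *nearly concave* when $-g$ is nearly convex. We use the notation of Ref. 2. In particular, $f^*(u)=\sup_x[u^Tx-f(x)]$ and $g^*(v)=\inf_y[v^Ty-g(y)]$.

**Theorem 1.1.** (see Theorems 1.1 and 2.2 in Ref. 2) Let $f$ be proper and nearly convex on $\mathbb R^n$, let $g$ be proper and nearly concave on $\mathbb R^k$, and let $A:\mathbb R^n\to\mathbb R^k$ be linear. Assume that

(i) $A(\operatorname{ri}(\operatorname{dom}f))\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$,

(ii) $\operatorname{ri}(\operatorname{epi}f)\neq\emptyset$,

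(iii) $\operatorname{ri}(\operatorname{hyp}g)\neq\emptyset$.

Then
$$\inf_{x\in\mathbb R^n}[f(x)-g(Ax)]=\max_{v\in\mathbb R^k}\{g^*(v)-f^*(A^*v)\}.\tag{1}$$
Moreover, under (iii) alone, the upper semicontinuous envelope $\bar g$ is proper and concave, and it agrees with $g$ on $\operatorname{ri}(\operatorname{dom}g)=\operatorname{ri}(\operatorname{dom}\bar g)$.

In this note we ask how far (ii) can be relaxed. Throughout, $f$ is proper and $\operatorname{aff}(\operatorname{dom}f)=\mathbb R^n$. Put $\Omega_f=\operatorname{int}(\operatorname{conv}(\operatorname{dom}f))$. For a nearly convex $f$ satisfying (ii), this set is $\operatorname{ri}(\operatorname{dom}f)$.

**Definition 1.1.** Let $A:\mathbb R^n\to\mathbb R^k$ be linear, with $k$ arbitrary. The pair $(A,g)$ is *admissible* if $g$ is proper and nearly concave, (iii) holds, and $A(\Omega_f)\cap\operatorname{ri}(\operatorname{dom}g)\neq\emptyset$. Its *codimension* is that of the flat (affine subspace) $A^{-1}(\operatorname{aff}(\operatorname{dom}g))$. For $1\le m\le n$, the function $f$ has *property* $(D_m)$ if (1) holds for every admissible pair of codimension at most $m$.

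The codimension counts the independent linear equations implicit in the constraint $Ax\in\operatorname{dom}g$. Thus $(D_m)$ covers all admissible pairs with $\operatorname{rank}A\le m$. When $A$ is the identity, it covers those for which $\operatorname{aff}(\operatorname{dom}g)$ has dimension at least $n-m$.

For nearly convex functions, $(D_n)$ is easily seen to be equivalent to (ii). For $m<n$, however, we construct nearly convex functions with $(D_m)$ whose domains are totally disconnected and have Hausdorff dimension $m$. We also prove two lower bounds for nearly convex functions with $(D_m)$, $m<n$.

* The domain never has $\sigma$-finite $\mathcal H^m$ measure (Theorem 2.1). No measurability is assumed.
* If the epigraph is Suslin, (ii) fails and the domain has topological dimension $t$, then $m+t<n$ and the domain does not have $\sigma$-finite $\mathcal H^{m+t}$ measure (Theorem 2.2).

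Theorem 3.2 shows that every such pair $(m,t)$ occurs, with a domain that is null for any prescribed gauge $h$ satisfying $\liminf_{r\to0}h(r)/r^{m+t}=0$.

Subsequent work on almost convex functions, now often also called nearly convex, treats epigraphs lying between a convex set and its closure (Refs. 3-4). Condition (ii) is automatic there. Borwein and Giladi (Ref. 5) prove Fenchel duality on groups with additive multipliers, whereas we keep the classical dual. Our examples use digit expansions in the tradition of Erdős and Volkmann (Ref. 6). Small groups $H\subset\mathbb R$ with $H+\xi H=\mathbb R$ are studied in Refs. 7-8. We need groups for which *all* projections of a given rank are onto, and this excludes products $H\times H$. The category argument in Proposition 2.2 adapts one of Banakh, Jabłońska and Jabłoński (Theorem 5 in Ref. 9).

We write $\|\cdot\|$ for the maximum norm and its operator norm, $\dim$ for topological dimension and $\dim_H$ for Hausdorff dimension. A *gauge* is a continuous nondecreasing function $h:(0,\infty)\to(0,\infty)$ with $h(0+)=0$. The corresponding Hausdorff outer measure is $\mathcal H^h$, written $\mathcal H^s$ when $h(r)=r^s$. A *Suslin* (analytic) set is a continuous image of a Polish space. Borel sets are Suslin, and Suslin sets have the Baire property (Ref. 10). The following facts are known.

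**Lemma 1.1.**

(a) (Piccard's theorem, see Ref. 11) The sum of two nonmeager subsets of $\mathbb R^k$ with the Baire property has nonempty interior. Hence a nonmeager nearly convex Suslin set has nonempty interior.

(b) (Theorem 7.7 in Ref. 12 and Theorem 18.10 in Ref. 10) Let $B\subseteq\mathbb R^k\times\mathbb R^l$ be a Borel set of $\sigma$-finite $\mathcal H^k$ measure. Its sections $B_x$ are countable for all $x$ outside a Borel null set $N\subseteq\mathbb R^k$, and $B\setminus(N\times\mathbb R^l)$ is covered by the graphs of countably many Borel maps $\mathbb R^k\to\mathbb R^l$.

(c) (see Chapters III and VI in Ref. 13) Let $t\geq1$. A subset of a countable union of compact sets of dimension less than $t$ in $\mathbb R^n$ has dimension less than $t$. A compact subset of $\mathbb R^n$ of dimension at least $t$ has a connected component of dimension at least $t$.

(d) (Theorem 4 in Ref. 9) Let $C_1,\dots,C_d\subseteq\mathbb R^d$ be compact and connected, and let $a_i,b_i\in C_i$. If the vectors $b_i-a_i$ are linearly independent, then $C_1+\dots+C_d$ has nonempty interior.

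## 2 Lower Bounds for the Domain

Duality enters the lower bounds through the following observation.

**Lemma 2.1.** If $f$ has $(D_m)$, then $A(\operatorname{dom}f)$ has nonempty interior for every linear surjection $A:\mathbb R^n\to\mathbb R^k$ with $k\le m$. A nearly convex $f$ has $(D_n)$ if and only if it satisfies (ii).

**Proof.** For $y\in A(\Omega_f)$, the pair $(A,-\delta_{\{y\}})$ is admissible and has codimension $k$. Equality (1) reads
$$\inf\{f(x):Ax=y\}=\max_v\{v^Ty-f^*(A^*v)\}.\tag{2}$$
Since $f^*>-\infty$ and the maximum is attained, the right side is less than $+\infty$. So $A(\operatorname{dom}f)$ contains the open set $A(\Omega_f)$.

If $m=n$, take $A$ to be the identity. Then (2) shows that $f$ is finite and convex on $\Omega_f$. It is therefore continuous there, which gives (ii). The converse is Theorem 1.1. $\square$

We next need a form of Pexider's equation on a set of positive measure. The proof uses the majority argument familiar from linearity testing.

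**Lemma 2.2.** Let $u,v,w:\mathbb R^k\to\mathbb R^l$ be Borel maps and let $X\subseteq\mathbb R^k$ be Borel. If
$$Z=\{(x,y)\in X\times\mathbb R^k:u(x)+v(y)=w(x+y)\}$$
has positive Lebesgue measure, then $u$ agrees with an affine map on a Borel subset of $X$ of positive measure.

**Proof.** Put $Q=[-1,1]^k$. By translating a density point of $Z$ to the origin and dilating, we may assume that $(3Q\times3Q)\setminus Z$ has measure less than $1/4$.

Fix $a\in Q$. For all $(x,z)\in2Q\times Q$ outside a set of measure less than $1/2$, both $(x,z-x)$ and $(x+a,z-x)$ belong to $Z$. For these pairs, $x+a\in X$ and
$$u(x+a)-u(x)=w(z+a)-w(z).$$
As $Q$ has measure at least $2$, Fubini's theorem lets us fix $z$ and obtain a vector $c(a)$ such that
$$x+a\in X\quad\text{and}\quad u(x+a)-u(x)=c(a)\tag{3}$$
for all $x\in2Q$ outside a set of measure less than $1/4$. This property determines $c(a)$ and is a Borel condition on the pair $(a,c(a))$. So $c$ has a Borel graph and is a Borel map.

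If $a,b,a+b\in Q$, there is $x\in Q$ such that (3) holds for each of the pairs $(x,a)$, $(x+a,b)$ and $(x,a+b)$. Hence $c(a+b)=c(a)+c(b)$. The formula $c(a)=2^jc(2^{-j}a)$, with $j$ large, extends $c$ to a Borel additive map on $\mathbb R^k$, and such a map is linear. By Fubini's theorem again, there is an $x$ for which (3) holds for a set of $a$ of positive measure. This proves the assertion. $\square$

**Proposition 2.1.** Let $1\le k<n$ and let $S\subseteq\mathbb R^n$ be a nearly convex set of $\sigma$-finite $\mathcal H^k$ measure. Suppose that $L(S)$ has nonempty interior for some linear $L:\mathbb R^n\to\mathbb R^k$. Then $S$ is covered by countably many translates of one $k$-dimensional subspace.

**Proof.** Let $S$ be $\alpha$-convex. After a linear change of coordinates, $L$ is the projection of $\mathbb R^k\times\mathbb R^{n-k}$ onto its first factor. Choose a Borel set $B\supseteq S$ of $\sigma$-finite $\mathcal H^k$ measure. Let $N$ and $\psi_1,\psi_2,\dots$ be the null set and the maps given by Lemma 1.1(b).

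Since $L(S)\setminus N$ is not null, for one of these maps, say $\psi$, the set
$$E=\{x:(x,\psi(x))\in S\}$$
has positive outer measure. Let $X\supseteq E$ be a Borel set such that every measurable subset of $X\setminus E$ is null.

By $\alpha$-convexity, $E\times E$ is covered by the null set $\{(x,y):\alpha x+(1-\alpha)y\in N\}$ together with the Borel sets
$$Z_j=\{(x,y)\in X\times\mathbb R^k:\alpha\psi(x)+(1-\alpha)\psi(y)=\psi_j(\alpha x+(1-\alpha)y)\}.$$
Fubini's theorem shows that $E\times E$ lies in no Borel null set. So some $Z_j$ has positive measure. By Lemma 2.2, applied in the variables $\alpha x$ and $(1-\alpha)y$, the map $\psi$ is affine on a Borel set $X'\subseteq X$ of positive measure. By the choice of $X$, the set $X'\cap E$ is not null. Consequently there are a point $x_0$ and a $k$-dimensional subspace $V$ such that $S_0=S\cap(x_0+V)$ satisfies $\mathcal H^k(S_0)>0$.

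For each $s\in S$ we have $\alpha S_0+(1-\alpha)s\subseteq B$. Hence $B$ meets the flat $\alpha x_0+(1-\alpha)s+V$ in a Borel set of positive $\mathcal H^k$ measure. Points $s$ in different cosets of $V$ give disjoint flats. By $\sigma$-finiteness, $S$ meets only countably many cosets. $\square$

**Theorem 2.1.** Let $1\le m<n$. If $f$ is nearly convex and has $(D_m)$, then $\operatorname{dom}f$ does not have $\sigma$-finite $\mathcal H^m$ measure.

**Proof.** Otherwise, by Lemma 2.1 and Proposition 2.1, countably many cosets of a proper subspace $V$ cover $\operatorname{dom}f$. A nonzero linear functional vanishing on $V$ then maps $\operatorname{dom}f$ onto a countable set. This contradicts Lemma 2.1 with $k=1$. $\square$

To take the topological dimension into account, we use a standard localization from descriptive set theory.

**Lemma 2.3.** Let $\mathcal I$ be a $\sigma$-ideal of subsets of $\mathbb R^n$ and let $S\notin\mathcal I$ be Suslin. There are a nonempty Polish space $P$ and a bounded continuous map $p:P\to S$ such that $p(U)\notin\mathcal I$ for every nonempty open $U\subseteq P$.

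**Proof.** Write $S=p(P')$ with $P'$ Polish and $p$ continuous. Let $W$ be the union of the open sets whose images belong to $\mathcal I$. Countably many of them cover $W$, so $p(W)\in\mathcal I$ and $W\ne P'$. If $U$ is open and $p(U\setminus W)\in\mathcal I$, then $p(U)\in\mathcal I$ and thus $U\subseteq W$. We may therefore take $P=\{z\in P'\setminus W:\|p(z)\|<R\}$ with $R$ large. $\square$

**Proposition 2.2.** Let $1\le m\le n$ and let $S\subseteq\mathbb R^n$ be a nearly convex Suslin set with $\dim S=t$. Suppose that $A(S)$ has nonempty interior for every linear surjection $A:\mathbb R^n\to\mathbb R^k$ with $k\le m$. Then $L(S)$ has nonempty interior for some linear map $L:\mathbb R^n\to\mathbb R^{\min\{n,m+t\}}$.

**Proof.** We may assume that $t\ge1$. Consider the $\sigma$-ideal generated by the compact sets of dimension less than $t$. By Lemma 1.1(c) it does not contain $S$. Let $p:P\to S$ be given by Lemma 2.3. For every nonempty open $U\subseteq P$, the compact set $K_U=\operatorname{cl}p(U)$ has dimension at least $t$.

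Let $V(U)$ be the linear span of all differences $b-a$, where $a$ and $b$ lie in the same component of $K_U$. Each component lies in a coset of $V(U)$, so $\dim V(U)\ge t$ by Lemma 1.1(c). Also, $U'\subseteq U$ implies $V(U')\subseteq V(U)$. Replace $P$ by a nonempty open subset $U$ for which $\dim V(U)$ is least. Then all the spaces $V(U)$ equal one subspace $V$, of dimension $d\geq t$.

Put $k=\min\{m,n-d\}$. Choose a linear surjection $L_1:\mathbb R^n\to\mathbb R^k$ vanishing on $V$, and a linear map $L_2:\mathbb R^n\to\mathbb R^d$ that is bijective on $V$. Set $L=(L_1,L_2)$. By hypothesis, $L_1(S)$ is nonmeager. (When $k=0$, this just means nonempty.) A second application of Lemma 2.3 gives a bounded continuous map $p_0:P_0\to S$ such that $L_1(p_0(U_0))$ is nonmeager for every nonempty open $U_0\subseteq P_0$.

Iterating near convexity gives positive numbers $\lambda_0,\dots,\lambda_d$ with $\lambda_0S+\dots+\lambda_dS\subseteq S$. Define $\Phi:P_0\times P^d\to L(S)$ by
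$$\Phi(z_0,\dots,z_d)=L\Big(\lambda_0p_0(z_0)+\sum_{i=1}^d\lambda_ip(z_i)\Big).$$
We claim that the closure of the image of every nonempty open box $U_0\times\dots\times U_d$ has nonempty interior in $\mathbb R^k\times\mathbb R^d$. This closure contains
$$Y+L(\lambda_1K_{U_1}+\dots+\lambda_dK_{U_d}),\qquad\text{where } Y=\lambda_0L(\operatorname{cl}p_0(U_0)).\tag{4}$$

Since $V(U_i)=V$, we can successively choose components $C_i$ of $K_{U_i}$ and points $a_i,b_i\in C_i$ so that the vectors $b_i-a_i$ form a basis of $V$. Apply Lemma 1.1(d) in $V$ to the sets $\lambda_i(C_i-a_i)$. It shows that the second summand in (4) contains a set $\{a\}\times B(b,\rho)$, where $B(b,\rho)$ is an open ball in $\mathbb R^d$.

The compact set $Y$ has nonmeager projection onto $\mathbb R^k$. Write it as a finite union of compact pieces, on each of which the second coordinate stays within $\rho/2$ of some point. The projection of one piece contains a nonempty open set $O\subseteq\mathbb R^k$. If $b'$ is the point associated with that piece, then (4) contains $(O+a)\times B(b+b',\rho/2)$. This proves the claim.

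It follows that the preimage under $\Phi$ of a closed nowhere dense set is nowhere dense. By Baire's theorem, $L(S)$ is nonmeager. It is also Suslin and nearly convex, so it has nonempty interior by Lemma 1.1(a). Since $k+d=\min\{n,m+d\}\geq\min\{n,m+t\}$, composing $L$ with a coordinate projection finishes the proof. $\square$

**Theorem 2.2.** Let $f$ be a nearly convex function with Suslin epigraph that has $(D_m)$ and does not satisfy (ii). Put $t=\dim(\operatorname{dom}f)$. Then $m+t<n$, and $\operatorname{dom}f$ does not have $\sigma$-finite $\mathcal H^{m+t}$ measure. In particular,
$$\dim_H(\operatorname{dom}f)\ \ge\ m+\dim(\operatorname{dom}f).$$

**Proof.** The set $\operatorname{dom}f$ is Suslin, and by Lemma 2.1 it satisfies the hypotheses of Proposition 2.2.

Suppose that $m+t\geq n$. Then $\operatorname{dom}f$ has nonempty interior, so one of the Suslin sets $\{f\le j\}$, $j\in\mathbb N$, is nonmeager. Hence $\operatorname{epi}f\supseteq\{f\le j\}\times[j,\infty)$ is nonmeager. Lemma 1.1(a) now yields (ii), a contradiction.

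Thus $m+t<n$. If $\operatorname{dom}f$ had $\sigma$-finite $\mathcal H^{m+t}$ measure, then by Propositions 2.2 and 2.1 it would be covered by countably many cosets of a proper subspace. This was excluded in the proof of Theorem 2.1. $\square$

**Remark 2.1.** Both theorems use $(D_m)$ only through (2), that is, through strong Lagrange duality for minimizing $f$ under at most $m$ linear equations that are solvable in $\Omega_f$.

## 3 Sharpness of the Bounds

We begin with a sufficient condition for $(D_m)$.

**Lemma 3.1.** Let $X\subseteq\mathbb R^n$ meet every flat of codimension at most $m$ in a dense subset of that flat. Let $\varphi$ be proper and convex with $\operatorname{int}(\operatorname{dom}\varphi)\neq\emptyset$. If $\varphi\le f\le\varphi+\delta_X$, then $\Omega_f=\operatorname{int}(\operatorname{dom}\varphi)$, $f^*=\varphi^*$, and $f$ has $(D_m)$.

**Proof.** The first assertion holds because $\operatorname{dom}f$ is a dense subset of $\operatorname{dom}\varphi$.

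Let $(A,g)$ be admissible of codimension at most $m$. The set $W=\Omega_f\cap A^{-1}(\operatorname{ri}(\operatorname{dom}g))$ is nonempty and open in the flat $A^{-1}(\operatorname{aff}(\operatorname{dom}g))$. By the last part of Theorem 1.1, the function $F=\varphi-g\circ A$ is continuous on $W$.

Fix $x_0\in W$ and let $F(x)<+\infty$. For $0<s\le1$, the point $x_s=(1-s)x+sx_0$ belongs to $W$, and
$$F(x_s)=\varphi(x_s)-\bar g(Ax_s)\le(1-s)F(x)+sF(x_0).$$
Letting $s\to0$, and then using the density of $W\cap X$ in $W$, we get
$$\inf_{\mathbb R^n}F=\inf_WF=\inf_{W\cap X}F.$$
Since $f\ge\varphi$, with equality on $X$, it follows that $\inf(f-g\circ A)=\inf(\varphi-g\circ A)$. Taking $A$ to be the identity and $g$ linear gives $f^*=\varphi^*$. Now (1) for $f$ follows from Theorem 1.1 applied to $\varphi$. $\square$

The next construction gives small sets $X$ of this kind that are also nearly convex. At each scale the digits lie in one $m$-dimensional subspace. These subspaces are chosen so that any given subspace of codimension $m$ is transversal to all but finitely many of them.

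**Theorem 3.1.** Let $m\ge1$ and $t\ge0$ be integers with $m+t<n$. Let $\mathbb F$ be a countable subfield of $\mathbb R$, and let $h$ be a gauge with
$$\liminf_{r\to0}h(r)/r^{m+t}=0.\tag{5}$$
There is a $\sigma$-compact $\mathbb F$-linear subspace $G\subseteq\mathbb R^n$ containing $\{0\}\times\mathbb R^t$ such that

(a) $G\cap M$ is dense in $M$ for every flat $M$ of codimension at most $m$,

(b) $\mathcal H^h(G)=0$ and $\dim_HG=m+t$,

(c) $\dim G=t$.

**Proof.** Put $\nu=n-t$ and $\gamma(\theta)=(1,\theta,\dots,\theta^{\nu-1})^T$. For $j\geq1$, let $T_j$ be the $\nu\times m$ matrix with columns $\gamma(j),\gamma'(j),\dots,\gamma^{(m-1)}(j)$. Its entries are polynomials in $j$, so $\|T_j\|\le c2^j$ for some constant $c$.

Let $A:\mathbb R^\nu\to\mathbb R^m$ be a linear surjection. The coordinates of $A\gamma$ are linearly independent polynomials, so their Wronskian is a nonzero polynomial. Its value at $j$ is $\det(AT_j)$. Hence $AT_j$ is invertible for large $j$, and the entries of its inverse are rational functions of $j$. There is therefore $j_A$ such that
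$$\|AT_j\|\le2^j\quad\text{and}\quad\|(AT_j)^{-1}\|\le2^j\qquad(j\geq j_A).\tag{6}$$

We define scales $r_j$ and finite digit sets $\Delta_j$ recursively, starting from $r_0=1$. At step $j\ge1$, put
$$N_j=\prod_{1\le i<j}\operatorname{card}\Delta_i,\qquad R_j=j\,N_j^{\,j}\,32^{jn}.$$
By (5), we can choose $0<r_j\le r_{j-1}/16$ so that
$$R_j\,h(r_j)\,r_j^{-(m+t)}\le1/j,\qquad R_j\,r_j^{1/j}\le1/j.\tag{7}$$
Then set $\Delta_j=\{z\in r_j\mathbb Z^m:\|z\|\le4^jr_{j-1}\}$.

For $z_i\in\Delta_i$ we have $\|T_iz_i\|\le c8^ir_{i-1}$, and each of these bounds is at most half the preceding one. Thus
$$\sum_{i>j}\|T_iz_i\|\le16c\,8^jr_j\le16c\,2^{-j}.\tag{8}$$
It follows that
$$C=\Big\{\sum_{j\ge1}T_jz_j:z_j\in\Delta_j\Big\}$$
is compact. Let $G_0$ be the $\mathbb F$-linear span of $C\cup\mathbb Q^\nu$, and put $G=G_0\times\mathbb R^t$. Then $G$ is the union of the countably many compact sets
$$K=(q+\lambda_1C+\dots+\lambda_lC)\times[-l,l]^t,\qquad l\geq1,\ q\in\mathbb F^\nu,\ \lambda_1,\dots,\lambda_l\in\mathbb F.\tag{9}$$

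(a) Let $A:\mathbb R^\nu\to\mathbb R^m$ be a linear surjection, let $x\in\mathbb R^\nu$, and let $j\geq j_A$. Choose $q\in\mathbb Q^\nu$ so that $\|x-q\|<1/j$ and so that $y_j=A(x-q)$ satisfies $\|y_j\|\le2^jr_j$.

For $i>j$, obtain $z_i$ by rounding each coordinate of $(AT_i)^{-1}y_{i-1}$ toward zero to a multiple of $r_i$, and put $y_i=y_{i-1}-AT_iz_i$. By (6) and induction,
$$\|z_i\|\le2^i2^{i-1}r_{i-1}\quad\text{and}\quad\|y_i\|\le2^ir_i.$$
So $z_i\in\Delta_i$ and $y_i\to0$. Since every digit set contains $0$, the point $x'=q+\sum_{i>j}T_iz_i$ belongs to $G_0$. It satisfies $Ax'=Ax$, and $\|x'-x\|\le1/j+16c\,2^{-j}$ by (8).

As $j$ can be arbitrarily large, $G_0$ meets every flat of codimension $m$ in $\mathbb R^\nu$ densely. The same holds for flats of smaller codimension, which are unions of these.

Now let $M\subseteq\mathbb R^n$ be a flat of codimension at most $m$. The projection onto $\mathbb R^\nu$ restricts to an open map from $M$ onto a flat $M'$ of codimension at most $m$. The set $G\cap M$ is the preimage of the dense set $G_0\cap M'$, so it is dense in $M$.

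(b) Fix a set $K$ as in (9). We cover it by cubes of side $r_j$. The implied constants below may depend on $K$ but not on $j$.

There are at most $N_j^l$ choices for the digits of levels less than $j$ in the $l$ summands. The digits of level $j$ together contribute a vector $T_jz$, where $z\in\mathbb R^m$ and $\|z\|=O(4^j)$. This range of $z$ is covered by $O(4^{jm}r_j^{-m})$ cubes of side $r_j$. Once the earlier digits and one such cube are fixed, (8) and the bound on $T_j$ confine the sum to a set of diameter $O(8^jr_j)$. That set is covered by $O(8^{j\nu})$ cubes of side $r_j$. Finally, $[-l,l]^t$ needs $O(r_j^{-t})$ cubes.

In total, $O(N_j^l32^{jn}r_j^{-(m+t)})$ cubes suffice. For large $j$ this number is at most $R_jr_j^{-(m+t)}$. By (7), $\mathcal H^h(K)=0$ and $\mathcal H^{m+t+\varepsilon}(K)=0$ for every $\varepsilon>0$. Hence $\mathcal H^h(G)=0$ and $\dim_HG\le m+t$. For the reverse inequality, note that with $A$ as in (a), the map $(x,y)\mapsto(Ax,y)$ sends $G$ onto $\mathbb R^{m+t}$.

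(c) We have $\dim G\ge t$, since $G\supseteq\{0\}\times\mathbb R^t$. By (a), Proposition 2.2 applies to $G$. Linear maps do not increase Hausdorff dimension, so
$$\min\{n,m+\dim G\}\le\dim_HG=m+t<n.$$
Thus $\dim G\le t$. $\square$

**Theorem 3.2.** Let $m,t,h$ be as in Theorem 3.1, let $\alpha\in(0,1)$, and let $G$ be the set obtained there for $\mathbb F=\mathbb Q(\alpha)$. Let $\varphi$ be any proper lower semicontinuous convex function on $\mathbb R^n$ with $\operatorname{int}(\operatorname{dom}\varphi)\neq\emptyset$. Then $f=\varphi+\delta_G$ is a proper $\alpha$-convex function with $\sigma$-compact epigraph. It has $(D_m)$, but satisfies neither $(D_{m+1})$ nor (ii). Its domain affinely spans $\mathbb R^n$, and
$$\dim(\operatorname{dom}f)=t,\qquad\dim_H(\operatorname{dom}f)=m+t,\qquad\mathcal H^h(\operatorname{dom}f)=0.$$

**Proof.** The set $\operatorname{epi}f=\operatorname{epi}\varphi\cap(G\times\mathbb R)$ is $\alpha$-convex and $\sigma$-compact. The domain $G\cap\operatorname{dom}\varphi$ is dense in $\operatorname{dom}\varphi$, so it affinely spans $\mathbb R^n$. It has empty interior by Theorem 3.1(b), so (ii) fails. Lemma 3.1 gives $(D_m)$.

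The domain lies in $G$ and contains a nonempty relatively open subset of a translate of $\{0\}\times\mathbb R^t$. Hence it has topological dimension $t$, is $\mathcal H^h$-null, and has Hausdorff dimension at most $m+t$. Theorem 2.2 shows that the Hausdorff dimension is exactly $m+t$, and that $(D_{m+1})$ cannot hold. $\square$

The case $m=n-1$, $t=0$, with $\varphi$ finite, concerns Fenchel's theorem in its original form. It shows that (ii) is no longer necessary once the functions $g$ with one-point domains are excluded.

**Corollary 3.1.** Let $n\ge2$ and $\alpha\in(0,1)$. There is a totally disconnected, $\sigma$-compact, $\alpha$-convex set $G\subset\mathbb R^n$ of Hausdorff dimension $n-1$ with the following property. If $\varphi:\mathbb R^n\to\mathbb R$ is convex and $f=\varphi+\delta_G$, then
$$\inf_{x\in\mathbb R^n}[f(x)-g(x)]=\max_{u\in\mathbb R^n}\{g^*(u)-f^*(u)\}$$
for every proper nearly concave $g$ that satisfies (iii) and whose domain has more than one point.

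**Remark 3.1.** One cannot at the same time replace (iii) by property $(D_{n-1})$ of $-g$. For $f=\delta_G$ and $g=-\delta_{z+G}$ with $z\notin G$, the primal value is $+\infty$ and the dual value is $0$.

**Remark 3.2.** Take $n=2$, $m=1$, $t=0$. The rounding argument in the proof of Theorem 3.1(a) shows that every nonzero linear functional maps the compact set $C$ onto a neighborhood of $0$. Yet all the sums $C+\dots+C$ have Hausdorff dimension one. So $C$ is a set of the kind asked for in Problem 1 of Ref. 9.

The properties $(D_m)$ remain distinct for finite functions, for which admissibility is exactly (i) and (iii).

**Example 3.1.** Let $1\le m<n$, take $G$ from Theorem 3.2 with $t=0$, and let $A:\mathbb R^n\to\mathbb R^{m+1}$ be a linear surjection. Since $\dim_HA(G)\le m$, there is $y\notin A(G)$. Choose a $\mathbb Q(\alpha)$-linear map $a:\mathbb R^{m+1}\to\mathbb R$ that vanishes on $A(G)$ and has $a(y)=1$.

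The function $f(x)=|a(Ax)|$ is finite and $\alpha$-convex, and $0\le f\le\delta_G$. By Lemma 3.1, it has $(D_m)$ and $f^*=\delta_{\{0\}}$. The two sides of (2) equal $1$ and $0$, so $(D_{m+1})$ fails.

The last two examples concern the assumptions of Section 2.

**Example 3.2.** Near convexity cannot be replaced in Theorem 2.1 by close convexity, that is, by convexity of $\operatorname{cl}(\operatorname{epi}f)$. Let $X$ be the union of the flats $q+V$, where $q\in\mathbb Q^n$ and $V$ is an $m$-dimensional subspace with a rational basis.

Given a flat $M$ of codimension $m$, choose such a $V$ complementary to its direction. The projection of $\mathbb Q^n$ onto $M$ along $V$ is dense in $M$ and lies in $X$. By Lemma 3.1, the closely convex function $\delta_X$ has $(D_m)$. However, $X$ has $\sigma$-finite $\mathcal H^m$ measure.

**Example 3.3.** The Suslin assumption cannot be removed from Theorem 2.2. We use a standard transfinite construction (cf. Ref. 14). Let $n\ge2$, fix $z\ne0$ in $\mathbb R^n$, and list the uncountable compact subsets of $\mathbb R^n$ as $(K_\xi)_{\xi<\mathfrak c}$, where $\mathfrak c$ is the cardinality of the continuum. Choose $x_\xi\in K_\xi$ outside the $\mathbb Q(\alpha)$-span of $z$ and the earlier points. This is possible because that span has fewer than $\mathfrak c$ elements.

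The $\mathbb Q(\alpha)$-span $H$ of all the points $x_\xi$ omits $z$, so it has empty interior. It meets every nondegenerate segment, so $\delta_H$ has $(D_{n-1})$ by Lemma 3.1. Its complement contains no nondegenerate continuum. By Mazurkiewicz's theorem, any two points outside a set of dimension at most $n-2$ are joined by a continuum avoiding that set. Hence $\dim H\geq n-1\ge1$, and the inequality $m+t<n$ fails for $\delta_H$.
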